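# Factor Model Estimation with Unknown Dynamics: The Computational Threshold for Every Spectral Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factors in a vector or tensor time series are usually sought by principal components of the covariance, of the spectral density at one frequency, or of accumulated autocovariances. We show that suitable versions of these three methods together reach the limit of polynomial-time estimation. The noise is white with unknown covariance. The factor spectrum takes arbitrary values on $H$ frequency bands, in an unknown order. For every such profile we determine the minimax rate for the loading spaces and an explicit computational threshold. Above the threshold, a polynomial-time projection estimator attains the minimax rate. Below it, a reduction from the partite hypergraphic planted clique problem rules out even a constant correlation with the loadings. The reduction covers all the vector models considered, and the tensor models outside one intermediate regime, where we prove a low-degree bound. In particular, the classical vector factor model has a statistical–computational gap without any sparsity. There, unknown dynamics are statistically free but can cost a factor $\sqrt H$ in sample size in polynomial time.

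## 1. Introduction

Three families of spectral methods are used to extract factors from a high-dimensional time series. Static PCA uses the contemporaneous covariance (Stock and Watson, 2002; Bai and Ng, 2002). Dynamic PCA uses the spectral density one frequency at a time (Brillinger, 1981; Forni et al., 2000). Autocovariance PCA assumes white noise and accumulates lagged covariances (Lam, Yao and Bathia, 2011; Lam and Yao, 2012). The three behave differently when the factors are weak. This raises two questions: which is best, and could a fourth method do much better?

Han, Chen, Yang and Zhang (2024), hereafter HCYZ, developed the autocovariance approach for the model

$$\mathcal X_t=\mathcal F_t\times_1U_1\times_2\cdots\times_KU_K+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_K},\qquad t=1,\dots,T.\tag{1.1}$$

The noise is white, with covariance at most $\sigma^2I$. Put $d=\prod_kd_k$. For fixed ranks and a fixed number of lags, and without signal cancellation, their iterative projection attains the minimax rate once the factor variance exceeds a multiple of $\sigma^2(\sqrt{d/T}+\max_kd_k/T)$. They gave a matching computational lower bound under the condition $d_k\ge T$. They left the choice of the number of lags unanalyzed, and identified the vector case $K=1$ with ordinary PCA.

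Our starting point is their Remark 2.1. The autocovariances form a tensor of order $2K+1$ whose last mode is the lag, and their algorithm never projects that mode. When the dynamics are unknown, this mode has an unknown loading of its own. Even a vector factor model is then a third-order tensor problem.

We work with the Fourier dual of the lag mode. Divide the frequencies into $H$ equal bands, which corresponds to a memory of about $H$ lags. Let $\phi_1,\dots,\phi_H$ be the levels of the factor spectrum on these bands. Write $\bar\phi$ for their mean, $V$ for their standard deviation, and $\Delta$ for their largest deviation from the mean. Our main result is that the computational threshold lies at

$$\max\Big\{\bar\phi\,\mathbf 1\{\bar\phi>\sigma^2\},\ \ H^{-1/2}\Delta,\ \ H^{-1/4}V\Big\}\ \approx\ \sigma^2\sqrt{d/T}.\tag{1.2}$$

The three terms belong to static, dynamic and autocovariance PCA. The statement holds for each profile separately. It has three parts.

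- For every profile we find the minimax rate (Theorems 3.1 and 3.4). Knowing the order of the bands does not improve it.
- Above (1.2), a polynomial-time estimator attains this rate (Theorem 3.1).
- Below (1.2), polynomial-time estimators cannot achieve constant correlation with the loadings. We prove this by reduction (Theorem 3.2), except in one regime for $K\ge2$, where we prove a low-degree bound (Theorem 3.3).

To our knowledge, this gives the first computational lower bound for the vector factor model with unstructured loadings. We also show that the usual autocovariance estimator can miss (1.2) by a further factor $\sqrt H$ in sample size (Proposition 3.1).

*Related work.* Onatski (2012) and Li, Wang and Yao (2017) found phase transitions for static PCA and for a single sample autocovariance matrix. Zhao and Chen (2026) combine contemporaneous and lagged covariances. These papers concern particular estimators. The partial traces used below come from the TIPUP method of Chen, Yang and Zhang (2022).

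Zhang and Xia (2018) established the computational gap for tensor SVD. The closest analogue of our factor $\sqrt H$ occurs in multilayer block models. There Lei and Lin (2023) debias a sum of squared matrices, and Lei, Zhang and Zhu (2024) prove low-degree bounds.

Our reduction uses the Gaussianization of Ma and Wu (2015). It adapts two ideas of Brennan and Bresler (2020): completing a tensor with guessed clique vertices, and rotating a partite planted vector. Earlier reductions between spiked Wigner and spiked covariance models appear in Brennan and Bresler (2019) and Bresler and Harbuzova (2025).

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 gives the two lemmas behind the reduction, and Section 5 concludes. The other proofs are in the appendices.

## 2. Tensor Factor Model with a Frequency Mode

### 2.1. Notation and preliminaries

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the Kronecker product. The average over $j=1,\dots,H$ is denoted by $\operatorname{ave}$ or by a bar. A tilde denotes centering, as in $\tilde\phi_j=\phi_j-\bar\phi$.

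A *product vector* is a vector $u=u_1\odot\cdots\odot u_K$ with unit factors $u_k\in\mathbb R^{d_k}$. The partial trace $\operatorname{tr}_{-k}$ is the linear map that sends $XX^\top$ to $\operatorname{mat}_k(X)\operatorname{mat}_k(X)^\top$ for $X\in\mathbb R^d$, where $\operatorname{mat}_k$ is the mode-$k$ unfolding.

We order the modes so that $d_1=\max_kd_k$. Collect modes one at a time until the product $p$ of their dimensions is at least $\sqrt{d/d_1}$. Then $p$ and $q=d/p$ are both at most $\sqrt{dd_1}$. Index $\mathbb R^d$ by $[p]\times[q]$ accordingly, and define the partial transpose by

$$A^\Gamma_{(i,j),(i',j')}=A_{(i,j'),(i',j)}.$$

### 2.2. Tensor factor model

Vectorize (1.1) as $X_t=UF_t+E_t$, where $U=U_1\odot\cdots\odot U_K$. Each $U_k\in\mathbb R^{d_k\times r_k}$ has orthonormal columns. Put $P_k=U_kU_k^\top$, $P=UU^\top$, $r=\prod_kr_k$ and $r_{-k}=r/r_k$.

**Assumption 1.** The $E_t$ are i.i.d. $N(0,\Sigma)$ and independent of the factors. The matrix $\Sigma\preceq\sigma^2I$ is unknown.

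Let $T=nH$ with $n$ even. The sequences $\sqrt{2/T}\cos(\omega_lt)$ and $\sqrt{2/T}\sin(\omega_lt)$, with $\omega_l=(2l-1)\pi/T$ and $l\le T/2$, form an orthonormal basis of $\mathbb R^T$. Group consecutive frequencies into $H$ bands of $n$ basis vectors each. In this basis the data are

$$X_{j,s}=UF_{j,s}+E_{j,s},\qquad j\le H,\ s\le n,$$

and the $E_{j,s}$ are again i.i.d. $N(0,\Sigma)$. Define

$$\widehat\Sigma_j=\frac1n\sum_sX_{j,s}X_{j,s}^\top,\qquad \widehat\Phi_j=\frac1n\sum_sF_{j,s}F_{j,s}^\top .$$

A *profile* is any vector $\phi\in[0,\infty)^H$.

**Assumption 2.** For some unknown permutation $\pi$ of $[H]$ and all $j$,

$$\mathbb E\|\widehat\Phi_j-\phi_{\pi(j)}I_r\|^4\le C_0\,\phi_{\pi(j)}^4/n^2 .$$

For $r=1$, every deterministic factor path satisfies Assumption 2, with its own band energies as the profile. For $r>1$, the factor series share one profile, in the spirit of the class used for the lower bounds in HCYZ.

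Let $\mathscr P(\phi)$ be the set of models satisfying both assumptions. Let $\mathscr P_G(\phi)$ consist of the models in which the $F_{j,s}$ are independent $N(0,\phi_{\pi(j)}I_r)$. We take $C_0$ large enough that $\mathscr P_G(\phi)\subset\mathscr P(\phi)$. In $\mathscr P_G(\phi)$ the factor series are independent stationary Gaussian processes. By Parseval's identity, their autocovariances satisfy

$$\gamma_0=\bar\phi,\qquad 2\sum_{1\le h<T/2}\gamma_h^2=\operatorname{ave}\tilde\phi_j^2 .$$

Throughout, $K\ge1$, the ranks and $C_0$ are fixed. All other quantities may vary with $d_1\to\infty$, subject to

$$H\le d_1\le n=T/H.\tag{2.1}$$

### 2.3. Estimating procedure

The estimator first builds a list $\mathcal U$ of product vectors. Rotate the $n$ coefficients in each band by an independent Haar orthogonal matrix and split them into halves. Let $\widehat\Sigma_j^{(1)}$ and $\widehat\Sigma_j^{(2)}$ be the second-moment matrices of the halves, and put $C^{(i)}_{k,j}=\operatorname{tr}_{-k}\widehat\Sigma^{(i)}_j$.

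**(i) Static candidates.** Let $\widehat Z$ maximize $\langle\operatorname{ave}\widehat\Sigma_j,Z\rangle$ subject to $Z\succeq0$, $Z^\Gamma\succeq0$ and $\operatorname{tr}Z=1$. Fix an orthonormal eigenbasis of each $\operatorname{tr}_{-k}\widehat Z$, and include all $d$ products of these eigenvectors. For $K=1$ the program is ordinary PCA. For $K\ge2$ it is the partial-transpose relaxation of Peres (1996); compare Hopkins, Shi and Steurer (2015).

**(ii) Dynamic candidates.** For each band $j$, include the product over $k$ of the leading singular vectors of $\widetilde C^{(1)}_{k,j}$.

**(iii) Autocovariance candidate.** Include the product over $k$ of the leading left singular vectors of $\sum_j\widetilde C^{(1)}_{k,j}\widetilde C^{(2)}_{k,j}$. This is a cross-fitted, frequency-domain form of the sum of squared autocovariances used by TIPUP.

**Algorithm 1.** The inputs are the data, the ranks, $\sigma$, $H$ and a set $\mathcal U$ of product vectors.

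1. Put $\hat v_j=\sigma^2+\max_{u\in\mathcal U}u^\top\widehat\Sigma_ju$. For $w\in\mathbb R^H$, define
$$M(w)=\operatorname{ave}(w_j\widehat\Sigma_j),\qquad \hat\nu(w)^2=\sigma^4\bar w^2+\frac{\sigma^2d_1}{T}\operatorname{ave}(w_j^2\hat v_j).$$
2. Let $(\hat u,\hat w)$ maximize $u^\top M(w)u$ over $u\in\mathcal U$ and $\hat\nu(w)\le1$.
3. For each $k$, contract $M(\hat w)$ on both sides with $\hat u_l$ in every mode $l\ne k$. Output the projection $\widehat P_k$ on the top $r_k$ singular vectors of the resulting $d_k\times d_k$ matrix.

**Remark 2.1.** Step 2 projects the frequency mode. The first term of $\hat\nu^2$ accounts for the bias from the unknown $\Sigma$, and the second for sampling error. For each $u$, the maximization over $w$ has a closed form. The list (i)–(iii) has at most $d+H+1$ elements, so the procedure runs in polynomial time. It does not use $\phi$.

## 3. Theoretical Properties

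### 3.1. Notation

Statistical difficulty is measured by

$$\mathcal I(\phi)=\min_{b\in\mathbb R}\left\{\frac{b^2}{\sigma^4}+\frac{T}{\sigma^2d_1}\operatorname{ave}\frac{(\phi_j-b)^2}{\sigma^2+\phi_j}\right\}.\tag{3.1}$$

Here $b$ is the flat part of the spectrum that the noise covariance imitates.

Let $V^2=\operatorname{ave}\tilde\phi_j^2$ and $\Delta=\max_j|\tilde\phi_j|$. For $c\ge0$, computational difficulty is measured by

$$\Lambda_c(\phi)=\max\Big\{\bar\phi\,\mathbf 1\{\bar\phi>(1+c)\sigma^2\},\ H^{-1/2}\Delta,\ H^{-1/4}V\Big\}.\tag{3.2}$$

### 3.2. General error bounds

**Theorem 3.1.** Suppose that (2.1) holds and $\mathcal I(\phi)\to\infty$. Run Algorithm 1 in either of the following settings.

(a) $\mathcal U$ is the set of all product vectors.

(b) $\mathcal U$ is the list (i)–(iii), and for some fixed $c>0$,

$$\frac{\Lambda_c(\phi)}{\sigma^2\sqrt{d\log d/T}}\to\infty.\tag{3.3}$$

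Then, with probability tending to one uniformly over $\mathscr P(\phi)$,

$$\max_{k\le K}\|\widehat P_k-P_k\|\le C\,\mathcal I(\phi)^{-1/2}.\tag{3.4}$$

The constant $C$ depends only on $K$ and $c$.

Part (a) is a statistical benchmark, and part (b) is the polynomial-time result. Theorem 3.4 below shows that (3.4) is minimax, and that $\mathcal I(\phi)\to\infty$ is necessary for consistency.

**Remark 3.1.** The proofs use only that the bands are orthogonal subspaces of $\mathbb R^T$ of equal dimension. The four theorems therefore also hold with $H$ time windows in place of bands. The factor is then identified by changes in its volatility.

### 3.3. Computational and statistical lower bounds

*Partite hypergraphic planted clique.* Divide a vertex set into $\kappa_0$ known parts of size $\ell$. Under the null hypothesis, each $m$-subset of vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all $m$-subsets of the drawn vertices are made hyperedges.

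**Hypothesis 1** (Brennan and Bresler, 2020). Fix $m\ge2$ and $\delta>0$, and let $\ell=\lceil\kappa_0^{1+\delta}\rceil$. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit superior greater than $1/2$ as $\kappa_0\to\infty$.

This is the partite form of the hypothesis in HCYZ. We allow real arithmetic, and we assume that the dimensions and the profile are computable in time polynomial in $d_1$.

**Theorem 3.2.** Suppose that Hypothesis 1 and (2.1) hold, and that $T\le d_1^{O(1)}$. For some fixed $\vartheta>0$, let

$$\Lambda_0(\phi)\le\sigma^2d_1^{-\vartheta}\sqrt{d/T}.\tag{3.5}$$

Assume also that

$$\text{(I)}\ \ T\ge dH\qquad\text{or}\qquad\text{(II)}\ \ \bar\phi\le\sigma^2d_1^{-\vartheta}\sqrt{d/T}.$$

Then, for every $\eta>0$ and every randomized polynomial-time estimator $\widehat P_1$ that is a projection of rank $r_1$,

$$\limsup_{d_1\to\infty}\ \sup_{\mathscr P_G(\phi)}\mathbb P\big(\|\widehat P_1P_1\|\le\eta\big)>\frac14 .$$

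Condition (I) always holds for $K=1$. Condition (II) follows from (3.5) if $\bar\phi>\sigma^2$ or if $T\le d\,d_1^{-2\vartheta}$. The only remaining case is therefore

$$K\ge2,\qquad\bar\phi\le\sigma^2,\qquad d\,d_1^{-2\vartheta}<T<dH.\tag{3.6}$$

The next result needs no hypothesis and covers all cases. Let $\mathbb Q$ be the law of i.i.d. $N(0,\sigma^2)$ data.

**Theorem 3.3.** For every profile there is a mixture $\mathbb P$ of laws in $\mathscr P_G(\phi)$ such that every nonzero polynomial $f$ of degree at most $D$ in the data satisfies

$$\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}\le1+\sum_{1\le l\le D/2}\left(\frac{CD^{K+1}\,T\Lambda_0(\phi)^2}{\sigma^4d}\right)^l .$$

The constant $C$ depends only on $K$ and the ranks.

Under (3.5), the right side tends to one for $D$ up to a power of $d_1$. This bears on estimation. If $\mathcal I(\phi)\to\infty$ and $\mathcal U$ contains a vector with constant correlation, the maximum in Step 2 of Algorithm 1 diverges, whereas under $\mathbb Q$ it stays bounded (see Appendix A). Consistent loading estimates thus yield a consistent test.

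**Remark 3.2.** The proof explains why three methods suffice. Once the noise covariance has absorbed a constant, statistics of degree $2l$ see the profile through its $l$th power sum. The first power sum corresponds to static PCA and the second to autocovariance PCA. Every higher one is controlled by the second together with the largest entry, which corresponds to dynamic PCA.

**Theorem 3.4.** There is a constant $c>0$ such that, for all large $d_1$ and every profile,

$$\inf_{\widehat P_1}\ \sup_{\mathscr P_G(\phi)}\mathbb P\Big(\|\widehat P_1-P_1\|\ge c\min\{1,\mathcal I(\phi)^{-1/2}\}\Big)\ge\frac12 .$$

This remains true when $\pi$ and $U_2,\dots,U_K$ are known.

### 3.4. Comparisons

#### 3.4.1. The three initializations

No term in (3.2) can be dropped. In the examples below the factor variance is $\bar\phi=\lambda^2$, and $H$ is large.

| Profile | Order of $\Lambda_0$ | Dominant term |
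|---|---|---|
| Flat, $\lambda>\sigma$ | $\lambda^2$ | static |
| One nonzero band, $\lambda\le\sigma$ | $H^{1/2}\lambda^2$ | dynamic |
| Half the bands at $2\lambda^2$ and half at $0$, $\lambda\le\sigma$ | $H^{-1/4}\lambda^2$ | autocovariance |

The threshold (1.2) depends on the dimensions only through $d$, whereas the rate (3.4) depends only on $d_1$.

#### 3.4.2. The vector factor model

Take $K=1$ and the third profile. Then $\mathcal I(\phi)\asymp T\lambda^4/(\sigma^4d)$, and Theorems 3.1, 3.2 and 3.4 give the following.

**Corollary 3.1.** In this model, under (2.1), consistent estimation is possible if and only if $T\lambda^4/\sigma^4\gg d$. It is possible in polynomial time if $T\lambda^4/\sigma^4\gg\sqrt H\,d\log d$. Under Hypothesis 1 and $T\le d^{O(1)}$, it is impossible in polynomial time if $T\lambda^4/\sigma^4\le\sqrt H\,d^{1-\vartheta}$ for a fixed $\vartheta>0$.

Both unknowns are needed for this gap. If $\Sigma$ were known, PCA after subtracting $\Sigma$ would reach the statistical threshold. If $\pi$ were known, PCA of the difference between the active and inactive bands would reach it.

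#### 3.4.3. The usual autocovariance estimator

For $K=1$, TIPUP, TOPUP and their iterative versions all reduce to the estimator of Lam, Yao and Bathia (2011). With one factor, this is the leading eigenvector $\hat a$ of $\sum_{h=1}^{h_0}\widehat\Gamma_h\widehat\Gamma_h^\top$, where $\widehat\Gamma_h=(T-h)^{-1}\sum_{t>h}X_{t-h}X_t^\top$.

**Proposition 3.1.** Let $X_t=f_ta+E_t$, with $\|a\|=1$, $d\ge2$ and $\Sigma=\sigma^2(I-aa^\top)$. Fix the factor path and let $\hat\gamma_h=(T-h)^{-1}\sum_{t>h}f_{t-h}f_t$. For every choice of $h_0\le T/4$,

$$\langle\hat a,a\rangle^2=O_{\mathbb P}\left(\frac{T}{\sigma^4d}\cdot\frac1{h_0}\sum_{h=1}^{h_0}\hat\gamma_h^2+\frac{\hat\gamma_0}{\sigma^2}\right).$$

The bound involves the average of the squared autocovariances, so the lags do not accumulate. For the third profile with a uniformly random $\pi$, this average is $O_{\mathbb P}(\lambda^4/H)$. When $\lambda=o(\sigma)$, the usual estimator therefore needs $T\lambda^4/\sigma^4\gtrsim dH$, whatever $h_0$ is. Candidate (iii) reduces $dH$ to $\sqrt H\,d\log d$.

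## 4. Two Lemmas for the Reduction

The first lemma turns a shift in the mean of a Gaussian matrix into a change of covariance of either sign. It needs only $n\ge d$. A *standard* array is one with i.i.d. $N(0,1)$ entries.

**Lemma 4.1.** Let $n\ge d$ and $Y=3\sqrt n\,\rho\,xx^\top+Z$, where $\rho\in\mathbb R$, $x\in\mathbb R^d$ is a unit vector, and $Z$ is standard. There is a randomized polynomial-time map, not depending on $(\rho,x)$, whose output on $Y$ is within $e^{-n/2}$ in total variation of $n$ independent draws from

$$N\big(0,\ I+(\rho+\rho^2/2)\,xx^\top\big).$$

*Proof.* Draw independent standard $d\times n$ matrices $G$ and $W$. With probability at least $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$. In that case, output the columns of

$$X=\frac1{\sqrt2}\left[G+\frac{YG}{3\sqrt n}+W\Big(I_n-\frac{G^\top G}{9n}\Big)^{1/2}\right].$$

Given $G$, the matrix $G'=ZG/(3\sqrt n)+W\{I_n-G^\top G/(9n)\}^{1/2}$ has independent $N(0,I_n)$ rows. On the exceptional event, define $G'$ to be a fresh standard matrix. Then $G'$ is standard and independent of $G$. Outside that event, $X=\{(I+\rho xx^\top)G+G'\}/\sqrt2$. The columns of the last expression have the stated law. ∎

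The second lemma converts a partite planted vector into any prescribed list of values.

**Lemma 4.2.** Let $\theta\in\mathbb R^H$, and let $g,e$ be positive integers with $ge\le H$. From a uniformly random permutation $\tau$ of $[H]$, one can construct in polynomial time a matrix $B\in\mathbb R^{H\times ge}$ with the following properties.

(a) If $\xi\in\{0,1\}^{ge}$ has exactly one nonzero entry in each of its $g$ blocks of length $e$, then $B\xi=(\theta_{\pi(j)})_{j\le H}$. The permutation $\pi$ depends only on $\xi$ and $\tau$.

(b) With probability at least $1-8H\exp(-t)$,

$$\|B\|\le C\big\{(H/g)|\bar\theta|+\|\theta\|\sqrt{t/g}+t\|\theta\|_\infty\big\}.$$

*Proof.* Cut $(\theta_{\tau(j)})_j$ into $g$ pieces of lengths $\lfloor H/g\rfloor$ or $\lceil H/g\rceil$. For each piece, form the matrix whose columns are its first $e$ cyclic shifts. Let $B$ be block diagonal with these blocks. This gives (a).

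Each block is a submatrix of a circulant. Hence $\|B\|$ is at most the largest modulus of the $H$ unnormalized Fourier coefficients of the pieces. Split the sine and cosine into positive and negative parts. Each coefficient is then bounded by $2(H/g)|\bar\theta|$ plus the moduli of four sums $\sum_jc_j(\theta_{\tau(j)}-\bar\theta)$, each with at most $2H/g$ terms and with $c_j\in[0,1]$.

The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). The moment generating function of such a sum is therefore at most that of its independent version, and Bernstein's inequality applies. The variances add up to at most $2\|\theta\|^2/g$, and the terms are bounded by $2\|\theta\|_\infty$. A union bound gives (b). ∎

## 5. Summary

Treating the dynamics as an additional tensor mode gives the minimax rate $\mathcal I(\phi)^{-1/2}$ and the computational threshold (1.2) for every profile. Static, dynamic and cross-fitted autocovariance PCA each determine part of the threshold. A single projection that includes the frequency mode then attains the minimax rate.

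The results have limits. Theorem 3.2 is conditional on Hypothesis 1, and it matches Theorem 3.1 up to an arbitrarily small power of $d_1$. In the regime (3.6) we have only the low-degree bound. We have not treated dimensions outside (2.1), growing ranks, or several factors with different profiles.

## Appendix A. Proof of Theorem 3.1

In all the appendices we take $\sigma=1$. Here we relabel the profile so that $\pi$ is the identity. Put

$$v_j=1+\phi_j,\qquad\nu(w)^2=\bar w^2+(d_1/T)\operatorname{ave}(w_j^2v_j).$$

By Assumption 2, the event that $\phi_jI/2\preceq\widehat\Phi_j\preceq2\phi_jI$ for all $j$ has probability at least $1-16C_0H/n^2\to1$. We work on this event. Bounds on the noise are conditional on the factors and the random rotations. Write

$$M(w)=\operatorname{ave}(w_j\phi_j)P+UD(w)U^\top+R(w),\qquad D(w)=\operatorname{ave}\{w_j(\widehat\Phi_j-\phi_jI)\}.\tag{A.1}$$

**Step 1: the noise.** We claim that, with probability tending to one,

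$$|u^\top R(w)u'|\le C\nu(w)\quad\text{for all }w\text{ and all product vectors }u,u'.\tag{A.2}$$

For fixed $u,u',w$, the variable $u^\top R(w)u'$ is a sum of three terms:

- the mean $\bar w\,u^\top\Sigma u'$;
- a centered Gaussian with variance at most $8\operatorname{ave}(w_j^2\phi_j)/T$;
- the sum $T^{-1}\sum_{j,s}w_j\{(u^\top E_{j,s})(u'^\top E_{j,s})-u^\top\Sigma u'\}$.

By Bernstein's inequality, with probability at least $1-4e^{-t}$ its modulus is at most

$$|\bar w|+C\sqrt{t\operatorname{ave}(w_j^2v_j)/T}+Ct\|w\|_\infty/T.$$

Since $\|w\|_\infty^2\le H\operatorname{ave}(w_j^2)$, the last term is at most $\sqrt{t/n}$ times the middle one. For $t=C'd_1$, the whole bound is $O(\nu(w))$.

The form $u^\top R(w)u'$ is linear in each of $2K+1$ arguments, each of dimension at most $d_1$. Take $(4K+2)^{-1}$-nets of their unit spheres, using the norm $\nu$ for $w$. The product of the nets has $e^{O(d_1)}$ points, and the supremum is at most twice the maximum over it. A union bound with $C'$ large proves (A.2).

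Next, Cauchy–Schwarz gives $\|D(w)\|\le\zeta\nu(w)$, where

$$\zeta^2=\frac T{d_1}\operatorname{ave}\frac{\|\widehat\Phi_j-\phi_jI\|^2}{v_j},\qquad\mathbb E\zeta^2\le\frac{CH\bar\phi}{d_1}.$$

Let $b$ attain the minimum $\mathcal I$ in (3.1). Then $|b|\le\sqrt{\mathcal I}$, and $\bar\phi-b\le\{(1+\bar\phi)\mathcal Id_1/T\}^{1/2}$ by Cauchy–Schwarz. Hence $\bar\phi\le1+2\sqrt{\mathcal I}+\mathcal Id_1/T$. It follows that $\mathbb E\zeta^2\le C(1+\sqrt{\mathcal I}+\mathcal I/n)$, so

$$\zeta=o_{\mathbb P}(\sqrt{\mathcal I}).\tag{A.3}$$

**Step 2: the projection.** Suppose that, for a constant $c_1>0$,

$$\text{some }u^\circ\in\mathcal U\text{ satisfies }\|Pu^\circ\|^2\ge c_1.\tag{A.4}$$

Apply (A.2) with $w$ equal to $H$ times the $j$th coordinate vector. This gives $|u^\top(\widehat\Sigma_j-U\widehat\Phi_jU^\top)u|\le C\sqrt{v_j}$. Therefore

$$\max\{1,\ c_1\phi_j/2-C\sqrt{v_j}\}\le\hat v_j\le1+2\phi_j+C\sqrt{v_j}.$$

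Thus $\hat v_j\asymp v_j$ uniformly in $j$, and $\hat\nu\asymp\nu$.

Let $w_j^*=(T/d_1)(\phi_j-b)/v_j$. The first-order condition for $b$ is $\bar w^*=b$. Consequently

$$\operatorname{ave}(w_j^*\phi_j)=\nu(w^*)^2=\mathcal I.$$

Compare $(\hat u,\hat w)$ with the feasible pair $(u^\circ,w^*/\hat\nu(w^*))$. By (A.1)–(A.3), there is a constant $c_2>0$ such that, with probability tending to one,

$$\operatorname{ave}(\hat w_j\phi_j)\prod_l\|P_l\hat u_l\|^2\ge c_2\sqrt{\mathcal I}.$$

The contracted matrix in Step 3 of Algorithm 1 therefore has the form $M_k=t_kP_k+D_k+R_k$. Here $t_k\ge c_2\sqrt{\mathcal I}$, $D_k=P_kD_kP_k$, $\|D_k\|=o_{\mathbb P}(\sqrt{\mathcal I})$, and $\|R_k\|\le C$ by (A.2). With $\sigma_{r_k}$ denoting the $r_k$th singular value,

$$\|\widehat P_k-P_k\|\le\frac{\|(I-P_k)M_k\|}{\sigma_{r_k}(M_k)}\le\frac C{\sqrt{\mathcal I}}.$$

This proves (a).

For (b) it remains to verify (A.4). Put $\Lambda=\Lambda_c(\phi)$ and $\varepsilon=\sqrt{d/T}$, so that $\varepsilon\sqrt{\log d}=o(\Lambda)$. We distinguish which term attains the maximum in (3.2).

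**Step 3: the static term.** Here $\Lambda=\bar\phi>1+c$. Write $\operatorname{ave}\widehat\Sigma_j=\bar\phi P+\Sigma+R_0$. For feasible $Z$ and any matrix $A$,

$$|\langle A,Z\rangle|\le\min\{\|A\|,\|A^\Gamma\|\}.$$

If $g,g'\in\mathbb R^d$ have $p\times q$ unfoldings $G,G'$, then $(gg'^\top)^\Gamma$ equals $G\odot G'^\top$ up to a permutation of columns. We use these facts to bound the three parts of $R_0$.

The factor part $U(\operatorname{ave}\widehat\Phi_j-\bar\phi I)U^\top$ has norm $O_{\mathbb P}(\bar\phi/\sqrt n)$.

The cross part is a sum of $r$ matrices $xg^\top$ and their transposes. Each $x$ is a product vector, and each $g$ is centered Gaussian with covariance at most $(2\bar\phi/T)I$. Since $\max(p,q)\le\sqrt{dT}$, Lemma E.1 gives

$$\mathbb E\|(xg^\top)^\Gamma\|\le C\sqrt{\bar\phi\max(p,q)/T}\le C\sqrt{\bar\phi\,\varepsilon}.$$

For the noise part $T^{-1}\sum_t(E_tE_t^\top-\Sigma)$, Lemma E.1 bounds the expected norm of the partial transpose by $2T^{-1}\mathbb E\|\sum_tG_t\odot G_t'^\top\|$, with standard $p\times q$ matrices. Given the $G'_t$, this sum is a Gaussian series. Its variance parameter is

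$$\max\Big\{q\Big\|\sum_tG_t'^\top G'_t\Big\|,\ p\Big\|\sum_tG'_tG_t'^\top\Big\|\Big\},$$

which has expectation at most $C(Td+p^2+q^2)\le CTd$. Lemma E.2 then gives the bound $C\varepsilon\sqrt{\log d}$.

Thus $\langle R_0,Z\rangle=o_{\mathbb P}(\bar\phi)$ uniformly over feasible $Z$. For a column $x$ of $U$, the matrix $xx^\top$ is feasible. Optimality of $\widehat Z$ and $0\preceq\Sigma\preceq I$ give

$$\langle P,\widehat Z\rangle\ge1-1/\bar\phi-o_{\mathbb P}(1)\ge c/(1+c)-o_{\mathbb P}(1).$$

The matrix $\operatorname{tr}_{-k}\widehat Z$ is positive semidefinite with unit trace, and $\langle P_k,\operatorname{tr}_{-k}\widehat Z\rangle\ge\langle P,\widehat Z\rangle$. One of its eigenvectors $u_k$ therefore has $\|P_ku_k\|^2\ge\langle P,\widehat Z\rangle$. The product of these vectors satisfies (A.4).

**Step 4: the other two terms.** We always have $\bar\phi\le1+c+\Lambda$. Hence $\phi_j\le C(1+\sqrt H\Lambda)$. Also $\sum_j\tilde\phi_j^2\le H^{3/2}\Lambda^2$, and $1/n=H/T\le\varepsilon^2$. It follows that

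$$\max_j\phi_j^2/n=o(H\Lambda^2),\qquad\sum_j\phi_j^2/n=o(H^{3/2}\Lambda^2).\tag{A.5}$$

Fix $k$ and write

$$C^{(i)}_{k,j}=U_kA^{(i)}_jU_k^\top+\operatorname{tr}_{-k}\Sigma+N^{(i)}_j,$$

where $A^{(i)}_j$ is the partial trace of the factor moment $\widehat\Phi_j^{(i)}$ of half $i$. The term $\operatorname{tr}_{-k}\Sigma$ disappears on centering.

Because of the Haar rotation, each quadratic form of $\widehat\Phi_j^{(i)}$ equals that of $\widehat\Phi_j$ times twice a $\mathrm{Beta}(n/4,n/4)$ variable. Polarization and Assumption 2 give

$$\mathbb E\|A^{(i)}_j-r_{-k}\phi_jI\|^2\le C\phi_j^2/n.\tag{A.6}$$

The matrices $N^{(i)}_j$ are conditionally independent and centered. Their cross parts have mean squared norm at most $Cd_k\phi_j/n$. By Lemma E.1, their pure noise parts have mean squared norm at most $Cn^{-2}\mathbb E\|GG'^\top\|^2\le Cd/n$, where $G,G'$ are standard of size $d_k\times nd/(2d_k)$. Since $d/n=H\varepsilon^2$ and $d_k/n\le\sqrt{d/n}$,

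$$\mathbb E\|N^{(i)}_j\|^2\le C(d+d_k\sqrt H\Lambda)/n\le CH\varepsilon\Lambda.\tag{A.7}$$

Suppose that $\Lambda=H^{-1/2}\Delta$, and choose $j$ with $|\tilde\phi_j|=\Delta$. By (A.5)–(A.7),

$$\|\widetilde C^{(1)}_{k,j}-r_{-k}\tilde\phi_jP_k\|=o_{\mathbb P}(\Delta).$$

The leading singular vector $u_k$ then has $\|P_ku_k\|\to1$ in probability, for every $k$. This gives (A.4).

Suppose finally that $\Lambda=H^{-1/4}V$, so that $\sum_j\tilde\phi_j^2=H^{3/2}\Lambda^2$. Expand

$$\begin{aligned}\sum_j\widetilde C^{(1)}_{k,j}\widetilde C^{(2)}_{k,j}={}&U_k\Big(\sum_j\widetilde A^{(1)}_j\widetilde A^{(2)}_j\Big)U_k^\top+\sum_jU_k\widetilde A_j^{(1)}U_k^\top N_j^{(2)}\\&+\sum_jN_j^{(1)}U_k\widetilde A_j^{(2)}U_k^\top+\sum_j\widetilde N^{(1)}_jN^{(2)}_j.\end{aligned}$$

By (A.5) and (A.6), the first term is $r_{-k}^2H^{3/2}\Lambda^2\{P_k+o_{\mathbb P}(1)\}$.

The next two are sums of conditionally independent centered matrices of rank at most $r_k$. By (A.7), their Frobenius norms are $O_{\mathbb P}(H^{3/4}\Lambda\sqrt{H\varepsilon\Lambda})$.

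For the last term, condition on the first half. Lemma E.2 and (A.7) bound its norm by $O_{\mathbb P}(\sqrt{\log d}\,H^{3/2}\varepsilon\Lambda)$.

All three are $o_{\mathbb P}(H^{3/2}\Lambda^2)$. Candidate (iii) therefore satisfies (A.4). ∎

## Appendix B. Proof of Theorem 3.2

We first reduce to rank one. For $b\in[0,1]$ and a product vector $x=a_1\odot\cdots\odot a_K$, consider independent coefficients

$$X_{j,s}\sim N\big(0,\ I+\psi_{\pi(j)}xx^\top\big),\qquad\psi_j=\phi_j-b.\tag{B.1}$$

This is a rank-one model in $\mathscr P_G(\phi)$, with $\Sigma=I-bxx^\top$.

For general ranks, generate (B.1) with dimensions $\lfloor d_k/r_k\rfloor$ and $rn$ coefficients per band. Arrange each group of $r$ coefficients as an $r_1\times\cdots\times r_K$ array of blocks. Fill any remaining entries with independent $N(0,1)$ variables. The result lies in $\mathscr P_G(\phi)$, with $U_k=I_{r_k}\odot a_k$ padded by zeros and $\Sigma=I-bP$.

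If $\|\widehat P_1P_1\|>\eta$, then some block of some vector in an orthonormal basis of the range of $\widehat P_1$ has inner product at least $\eta/r_1$ with $a_1$ in absolute value. All $r_1^2$ blocks can be tried. The dimensions have changed only by constant factors, so we may assume $r=1$.

Suppose the conclusion fails for some estimator and some $\eta$. We construct a test that contradicts Hypothesis 1. Put $d'=d$ in case (I) and $d'=n$ in case (II).

**Step 1: a Gaussian array.** Let $L$ be a large integer and $\delta>0$ a small constant, both fixed below. Fix $m\ge2$ with $m>L\log(dd'H)/\log d_1$ for all large $d_1$. Reserve $m^{m+1}$ parts of the hypergraph. Let $\kappa$ be the number of remaining parts, and identify their vertices with $[N]$, where $N=\kappa\ell$. We use the factor model with $d_1=N^L$.

Enumerate all choices of one *marker* vertex in each reserved part. There are polynomially many choices, and we run the construction for each. Under the alternative, one choice consists of clique vertices. We analyze that choice, and write $S\subset[N]$ for the rest of the clique.

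Put $p_k=\lfloor\log_Nd_k\rfloor$ and $p_*=\lfloor\log_NH\rfloor$. Put $p'=\sum_kp_k$ in case (I), and $p'=\lfloor\log_Nn\rfloor$ in case (II). Then $m'=\sum_kp_k+p'+p_*<m$.

A tuple in $[N]^{m'}$ is determined by its set of values and its *pattern*, which records the rank of each coordinate within that set. Give each pattern with $l$ distinct values its own $m-l$ markers, disjointly across patterns. For each tuple, record whether its values and its markers together form a hyperedge. Distinct tuples use distinct $m$-subsets. The resulting array equals one on $S^{m'}$ and consists of independent fair bits elsewhere.

Let $\mu=1/\log N$, and let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-\mu)\}_+$. The expression in braces is negative only when $z>(\log2)/\mu$. A fair bit is therefore mapped within $e^{-c\log^2N}$ of $N(0,1)$ in total variation. Up to total variation $o(1)$, the array is now $\mu\mathbf 1_S^{\otimes m'}$ plus standard noise.

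Group its indices into a row index, a column index and a slice index $z\in[N]^{p_*}$. Pad the rows and columns with fresh noise. We obtain $d\times d'$ matrices

$$Y_z=\alpha\,\xi_z\,xy^\top+Z_z,\qquad\xi_z=\mathbf 1\{z\in S^{p_*}\},\qquad\alpha^2=\mu^2\kappa^{m'-p_*}.$$

Here $a_k$ is $\kappa^{-p_k/2}\mathbf 1_S^{\otimes p_k}$ padded by zeros. The vector $y$ has unit length, and $y=x$ in case (I). Since $S$ has one vertex in each part, $\xi$ has exactly one nonzero entry in each of $g=\kappa^{p_*}$ known blocks of size $e=\ell^{p_*}$. Moreover $ge\le H$.

For large $N$ we have $\kappa\ge N^{1/2-\delta}$. Hence $\alpha^2\ge\mu^2(dd')^{1/2-\delta}N^{-K}$ and $g\ge(H/N)^{1/2-\delta}$. Fix $L$ and $\delta$ so that, for large $N$,

$$\alpha^2\ge d_1^{-\vartheta/4}\sqrt{dd'},\qquad g\ge d_1^{-\vartheta/4}\sqrt H.\tag{B.2}$$

**Step 2: prescribing the profile.** We choose $\theta\in\mathbb R^H$ such that

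$$H\bar\theta^2+\|\theta\|^2/\sqrt H+\|\theta\|_\infty^2=O_{\mathbb P}\big(d_1^{-\vartheta}\sqrt{dd'}\big).\tag{B.3}$$

Write $\Lambda=\Lambda_0(\phi)$.

In case (I), condition (3.5) gives $\sqrt H\Lambda\to0$, which forces $\bar\phi\le1$. Take $b=\bar\phi$. Then $\|\psi\|_\infty\le\sqrt H\Lambda$ and $\operatorname{ave}\psi_j^2\le\sqrt H\Lambda^2$. Put

$$\rho_j=\sqrt{1+2\psi_j}-1,\qquad\theta_j=3\sqrt n\,\rho_j.$$

We have $\rho_j+\rho_j^2/2=\psi_j$ and $|\rho_j|\le2|\psi_j|$. Since $\bar\psi=0$, we also have $|\bar\rho|=\operatorname{ave}\rho_j^2/2\le2\sqrt H\Lambda^2$. Each term in (B.3) is thus at most $36T\Lambda^2\le36\,d_1^{-2\vartheta}d$.

In case (II), take $b=0$ and $\theta_j=\pm\sqrt{\phi_j}\,\chi_j$. The signs are independent and fair, and the $\chi_j^2$ are independent chi-squared variables with $n$ degrees of freedom. With probability tending to one, all $\chi_j^2\le2n$. Then

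$$\|\theta\|_\infty^2\le2n(\bar\phi+\sqrt H\Lambda),\qquad\|\theta\|^2/\sqrt H\le2n\sqrt H\,\bar\phi.$$

Also $\mathbb E(H\bar\theta^2)=n\bar\phi$. Since $n\sqrt H\sqrt{d/T}=\sqrt{dn}$, (B.3) follows.

Apply Lemma 4.2 with $t=2\log d_1$. By (B.2) and (B.3),

$$\|B\|^2=O_{\mathbb P}\big(t^2d_1^{-\vartheta/2}\sqrt{dd'}\big)=o_{\mathbb P}(\alpha^2).$$

When $\|B\|\le\alpha$, draw fresh standard matrices $W_1,\dots,W_H$ and form

$$Y'_j=\alpha^{-1}\sum_zB_{jz}Y_z+\sum_i\big[(I-\alpha^{-2}BB^\top)^{1/2}\big]_{ji}W_i.$$

Then $Y'_j=\theta_{\pi(j)}xy^\top+Z'_j$. Given $(S,\tau,\theta)$, the $Z'_j$ are independent and standard. The permutation $\pi$ depends only on $(S,\tau)$.

**Step 3: the time series.** In case (I), apply Lemma 4.1 to each $Y'_j$. The added total variation error is at most $He^{-n/2}\to0$.

In case (II), take the columns of $Y'_jO_j$, where the $O_j$ are independent Haar orthogonal matrices. Given $(S,\tau)$, the vectors $\theta_{\pi(j)}O_j^\top y$ are independent $N(0,\phi_{\pi(j)}I_n)$, and the noise is standard and independent of them.

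In both cases, given $(S,\tau)$, the output follows (B.1) up to an average total variation error $o(1)$. Invert the Fourier transform and run the estimator. With probability at least $3/4-o(1)$, we obtain a vector $\hat a$ with $\|\hat a\|\le1$ and $|\langle\hat a,a_1\rangle|>\eta$.

**Step 4: the test.** Let $M=\kappa^{p_1}$ and

$$J=\big\{z\in[N]^{p_1}:|\hat a_z|\ge\eta/(2\sqrt M)\big\}.$$

Then $|J|\le4M/\eta^2$. By Cauchy–Schwarz, $\eta\le\eta/2+(|J\cap S^{p_1}|/M)^{1/2}$, so $|J\cap S^{p_1}|\ge\eta^2M/4$. A uniform element of $J$ therefore lies in $S^{p_1}$ with probability at least $\eta^4/16$. Conditionally on this, its first coordinate takes any given value with probability at most $4/(\eta^2\kappa)$.

Let $t_0=\lceil3\log_2N\rceil$. The first coordinates of $t_0$ independent draws from $J$ are distinct elements of $S$ with probability $N^{-O(1)}$. Polynomially many repetitions produce such a draw with probability tending to one.

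Fix $m-2$ of the markers. Join two vertices of $[N]$ if they form a hyperedge with these markers. Reject the null hypothesis if, for some choice of markers, some repetition gives $t_0$ distinct vertices with at least $t_0$ common neighbors.

Under the alternative, $S$ is a clique of this graph for the correct markers. The test therefore rejects with probability at least $3/4-o(1)$. Under the null, each graph contains a complete $t_0\times t_0$ bipartite subgraph with probability at most $N^{2t_0}2^{-t_0^2}\le N^{-t_0}$. There are polynomially many graphs, so the test rejects with probability $o(1)$. This contradicts Hypothesis 1. ∎

## Appendix C. Proof of Theorem 3.3

By the block construction in Appendix B, it suffices to treat (B.1). Take $b=\min(\bar\phi,1)$, a uniform permutation $\pi$, and independent uniform unit vectors $a_k$.

Put $\beta=2\sqrt H\Lambda_0$. Since $|\bar\psi|\le\Lambda_0$, we have

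$$\|\psi\|_\infty\le\beta,\qquad\Big|\sum_j\psi_j\Big|\le\sqrt H\beta,\qquad\sum_j\psi_j^2\le\sqrt H\beta^2.$$

Therefore

$$\Big|\sum_j\psi_j^l\Big|\le\sqrt H\,\beta^l\qquad\text{for all }l\ge1.\tag{C.1}$$

The supremum of the ratio in the theorem is $\sum_{|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Under $N(0,I+\psi xx^\top)$, the Hermite tensor of order $2l$ has mean $(2l-1)!!\,\psi^lx^{\otimes2l}$, and the odd orders have mean zero.

Let $(x',\pi')$ be an independent copy of $(x,\pi)$. As in Bandeira, Kunisky and Wein (2020), the contribution of degree $2l$ is then the expected coefficient of $z^l$ in

$$\prod_j\big(1-z\psi_{\pi(j)}\psi_{\pi'(j)}\langle x,x'\rangle^2\big)^{-n/2}.$$

Since $\binom{n/2+i-1}{i}\le n^i$, this contribution is at most

$$n^l\,\mathbb E\langle x,x'\rangle^{2l}\sum_{l_1+\dots+l_H=l}\Big(\mathbb E_\pi\prod_j\psi_{\pi(j)}^{l_j}\Big)^2.\tag{C.2}$$

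Suppose exactly $s$ exponents are positive, and call them $l_1,\dots,l_s$. Inclusion–exclusion gives

$$\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_i\psi_{j_i}^{l_i}=\sum_{\tau\in S_s}\operatorname{sgn}(\tau)\prod_{\text{cycles }c\text{ of }\tau}\ \sum_j\psi_j^{\sum_{i\in c}l_i}.$$

By (C.1), its modulus is at most $s!\,H^{s/2}\beta^l$. The expectation over $\pi$ in (C.2) thus has modulus at most $H^{s/2}\beta^l/\binom Hs$.

There are $\binom Hs\binom{l-1}{s-1}$ such exponent vectors, and $\binom Hs\ge(H/s)^s$. The sum in (C.2) is therefore at most

$$\beta^{2l}\sum_s\binom{l-1}{s-1}s^s\le(2l\beta^2)^l.$$

Finally, $\mathbb E\langle x,x'\rangle^{2l}\le(2l)^{Kl}d^{-l}$ and $n\beta^2=4T\Lambda_0^2$. So (C.2) is at most $(4D^{K+1}T\Lambda_0^2/d)^l$ for $2l\le D$. ∎

## Appendix D. Proofs of Theorem 3.4 and Proposition 3.1

*Proof of Theorem 3.4.* Let $b$ attain the minimum in (3.1), and put $\epsilon=c_3\min(1,\mathcal I^{-1/2})$ for a small constant $c_3\le1/4$. Fix reference loadings with projection $P^0$, and let $\pi$ be the identity.

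Choose $e^{cd_1}$ unit vectors $z$ orthogonal to the columns of $U_1$, at mutual distance at least $1/2$. Replace the first column $u$ of $U_1$ by $u\cos\epsilon+z\sin\epsilon$, and let $P^z$ be the resulting projection on $\mathbb R^d$. The mode-one projections are separated by a constant multiple of $\epsilon$. The difference $D_z=P^z-P^0$ satisfies $\|D_z\|\le\epsilon$ and $\|D_z\|_F^2\le2r\epsilon^2$.

Use the noise covariance $\Sigma_z=I/2-bD_z$. Since $|b|\epsilon\le1/4$, it lies between $I/4$ and $I$. The covariance in band $j$ is

$$\Omega_j^z=\Sigma_z+\phi_jP^z=\Omega_j^0+(\phi_j-b)D_z,\qquad\Omega_j^0=I/2+\phi_jP^0.$$

With $v_j=1+\phi_j$, we have $(\Omega_j^z)^{-1}\preceq4(I-P^z+P^z/v_j)$, and likewise for $\Omega_j^0$. Moreover $(I-P^0)D_z(I-P^z)=0$. The symmetrized Kullback–Leibler divergence for one coefficient in band $j$ therefore satisfies

$$\frac{(\phi_j-b)^2}{2}\operatorname{tr}\big\{(\Omega_j^0)^{-1}D_z(\Omega_j^z)^{-1}D_z\big\}\le\frac{8(\phi_j-b)^2}{v_j}\|D_z\|_F^2.$$

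Summing over all coefficients gives at most $16r\epsilon^2d_1\mathcal I\le16rc_3^2d_1$. For small $c_3$, Fano's inequality completes the proof. ∎

*Proof of Proposition 3.1.* Let $\widehat G=\sum_{h=1}^{h_0}\widehat\Gamma_h\widehat\Gamma_h^\top$. Since $\widehat G\succeq0$,

$$\langle\hat a,a\rangle^2\le d\,a^\top\widehat Ga/\operatorname{tr}\widehat G.$$

The noise is orthogonal to $a$, so $a^\top\widehat\Gamma_h=\hat\gamma_ha^\top+(T-h)^{-1}\sum_{t>h}f_{t-h}E_t^\top$. Hence

$$\mathbb E\,a^\top\widehat Ga\le\sum_{h=1}^{h_0}\hat\gamma_h^2+2h_0d\hat\gamma_0/T.$$

Also $\operatorname{tr}\widehat G\ge Q$, where $Q=\sum_{h=1}^{h_0}\|(T-h)^{-1}\sum_{t>h}E_{t-h}E_t^\top\|_F^2$ has mean at least $h_0(d-1)^2/T$. The variable $Q$ is a nonnegative polynomial of degree four in Gaussian variables. The inequality of Carbery and Wright (2001) gives $\mathbb P(Q\le t\,\mathbb EQ)\le Ct^{1/4}$. Markov's inequality for the numerator finishes the proof. ∎

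## Appendix E. Technical Lemmas

**Lemma E.1.** Let $E_s$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\preceq I$, and let $g_s,g'_s$ be independent standard Gaussian vectors. For $a\ge1$ and any seminorm $|\cdot|$ on vectors or matrices, respectively,

$$\mathbb E|E_1|^a\le\mathbb E|g_1|^a,\qquad\mathbb E\Big|\sum_s(E_sE_s^\top-\Sigma)\Big|^a\le2^a\,\mathbb E\Big|\sum_sg_sg_s'^\top\Big|^a.$$

*Proof.* Realize $g_s$ as $E_s$ plus an independent $N(0,I-\Sigma)$ vector. Jensen's inequality gives the first bound.

For the second, Jensen's inequality allows us to replace $\Sigma$ by $E'_sE_s'^\top$, with independent copies $E'_s$. The vectors $E_s^\pm=(E_s\pm E_s')/\sqrt2$ are independent $N(0,\Sigma)$, and

$$E_sE_s^\top-E'_sE_s'^\top=E_s^+E_s^{-\top}+E_s^-E_s^{+\top}.$$

Apply the triangle inequality. Then use Jensen's inequality again to replace $E_s^+$ and $E_s^-$ by $g_s$ and $g'_s$. ∎

**Lemma E.2.** Let $A_i$ be fixed $m\times m$ matrices, and let $\epsilon_i$ be independent standard Gaussian or Rademacher variables. Define the variance parameter $v=\max\{\|\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|\}$. Then

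$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2v\log(2m)}.$$

Consequently, independent centered $m\times m$ random matrices $M_i$ satisfy

$$\mathbb E\Big\|\sum_iM_i\Big\|\le\Big\{8\log(2m)\sum_i\mathbb E\|M_i\|^2\Big\}^{1/2}.$$

*Proof.* The first statement is Theorem 4.1.1 of Tropp (2015). The second follows from it by symmetrization. ∎
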